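# IMPULSIVITY ESTIMATES AND THE NUMBER OF COMPONENTS IN POWER EXPONENTIAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixtures of $m$ power exponential densities are considered in a fixed dimension $d$. The impulsivity $\alpha$ lies in $[a,2]$ with $a>0$, the covariances lie in a fixed compact set of positive definite matrices, and the means and weights are unrestricted. The worst-case number of data points needed to estimate a common impulsivity $\alpha<2$ consistently is shown to be $m^{3+2\alpha/d+o(1)}$. Above this threshold the global maximum likelihood estimate is uniformly consistent, and below it no estimate is.

Suppose next that $N^\theta$ components, $d/(3d+4)<\theta\le1$, are fitted to $N$ points from a smooth density with regular polynomial tails of order greater than $4d+4$, and that sufficiently small covariances are allowed. Then the maximum likelihood impulsivity converges to $\max\{a,\frac d2(\frac1\theta-3)\}$, a limit that does not depend on the density.

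## BACKGROUND

### FIELD

This paper concerns density estimation by mixture models. Its subject is the estimation of the shape of non-Gaussian components when their number grows with the amount of data.

### BACKGROUND DESCRIPTION

The power exponential density on $R^d$ with covariance $\Sigma$ and impulsivity $\alpha$ is

$$f_{\alpha,\Sigma}(x)=\frac{\rho_d(\alpha)}{\sqrt{\det\Sigma}}\exp\left(-\big(\gamma_d(\alpha)\,x^t\Sigma^{-1}x\big)^{\alpha/2}\right),\qquad \gamma_d(\alpha)=\frac{\Gamma((d+2)/\alpha)}{d\,\Gamma(d/\alpha)},\tag{1}$$

where $\rho_d(\alpha)$ is a normalizing constant. The Gaussian has $\alpha=2$.

S. Basu, C. A. Micchelli and P. A. Olsen, U.S. Patent 6,804,648 (2004), fitted mixtures of these densities to speech data by maximum likelihood and found that small values of $\alpha$ were preferred. For one component they showed that $\alpha$ must be balanced against the number $N$ of data points. In closing, they suggested that the best $\alpha$ also depends on the number $m$ of components, falling to zero when $m=N$. They called for a strategy that accounts for $m$.

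Earlier theory for shape parameters mostly keeps $m$ bounded. See U. Dang, R. Browne and P. McNicholas, "Mixtures of multivariate power exponential distributions", arXiv:1506.04137; N. Ho and X. Nguyen, arXiv:1501.02497; and, for a common shape in gamma mixtures, M. He and J. Chen, arXiv:2011.04058.

The closest work with many components is the following. A. Kalavasis, P. Kothari, S. Li and M. Zampetakis, arXiv:2601.05157, use slow Fourier decay to learn mixtures of translates of one *known* density, at a cost polynomial in the inverse distance between the means. C. Butucea, C. Matias and C. Pouet, *Electron. J. Stat.* 2, pp. 897–915, 2008, estimate the index of a stable kernel of known scale. They assume a pointwise lower bound on the Fourier transform of the mixing density. N. Bariletto, D. Le, A. Rinaldo and N. Ho, arXiv:2605.06845, treat an unknown common scale matrix for a known kernel. We know of no earlier sharp threshold for estimating the shape when the components may overlap arbitrarily, and of no earlier limit for the fitted shape beyond such a threshold.

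Several of our tools are borrowed.

- Selecting a good scale by an entropy count follows M. Hochman and P. Shmerkin, *Ann. of Math.* 175, 2012.
- Freezing local proportions so as to invert an elliptic operator follows G. De Philippis and F. Rindler, *Ann. of Math.* 184, 2016.
- Lower bounds from priors with matching moments, and their duality with polynomials, go back to O. Lepski, A. Nemirovski and V. Spokoiny, *Probab. Theory Related Fields* 113, 1999.
- Discretizing a mixing measure by matching moments is used by S. Ghosal and A. van der Vaart, *Ann. Statist.* 29, 2001, and for the Laplace kernel by F. Gao and A. van der Vaart, arXiv:1507.07412.
- Lemma 5 is a standard likelihood inequality; compare W. H. Wong and X. Shen, *Ann. Statist.* 23, 1995.

## SUMMARY

Fix $d\ge1$, $a\in(0,2)$ and a nonempty compact set $\mathcal S$ of positive definite matrices. An example is the set of diagonal matrices with a variance floor and ceiling. Let $\mathcal F_m$ consist of the densities

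$$\sum_{j=1}^m w_jf_{\alpha_j,\Sigma_j}(x-\mu_j),\qquad w_j\ge0,\quad \sum_j w_j=1,\quad \mu_j\in R^d,\quad \Sigma_j\in\mathcal S,\quad \alpha_j\in[a,2].$$

Let $\mathcal M_m(\alpha)$ be the subclass in which every $\alpha_j$ equals $\alpha$. Let $\mathcal M(\alpha)$ be the corresponding class with an arbitrary mixing probability on $R^d\times\mathcal S$. The critical exponent is

$$\theta_c(\alpha)=\frac{d}{2\alpha+3d},\qquad\text{which satisfies}\qquad 1-2\theta_c(\alpha)\Big(1+\frac\alpha d\Big)=\theta_c(\alpha).\tag{2}$$

In this setting we prove four results.

1. A member of $\mathcal M_m(\alpha)$ is at $L^1$ distance at least $m^{-1-\alpha/d-o(1)}$ from $\mathcal M(\beta)$, for fixed $\beta\in(\alpha,2]$ (Theorem 1).
2. If the data come from $\mathcal M_m(\alpha)$ and $m\le N^\theta$ with $\theta<\theta_c(\alpha)$, maximum likelihood recovers $\alpha$ uniformly. A penalized version does so without knowing $m$ (Theorem 2).
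3. If $\alpha<2$ and $m\ge N^\theta$ with $\theta>\theta_c(\alpha)$, no procedure uniformly distinguishes $\alpha$ from a slightly larger value, even when the covariances are equal and known (Theorem 3).
4. Suppose that the data density is smooth with regular polynomial tails of order greater than $4d+4$, and that $\mathcal S$ contains a small enough multiple of the identity. For $m=\lfloor N^\theta\rfloor$ with $\theta_c(2)<\theta\le1$, the fitted impulsivity converges to the solution of $\theta_c(\alpha)=\theta$, truncated at $a$. There is a counterpart for components with individual impulsivities (Theorem 4).

## DETAILED DESCRIPTION

The data $x^1,\dots,x^N$ are independent with density $p$. We write

$$L_N(q)=\sum_{k=1}^N\log q(x^k),\qquad \Lambda(q)=L_N(q)-L_N(p).$$

Maximizers are always global. They exist by compactness, since a component very far from all the data can be moved onto a data point with a gain in likelihood. The constants $c,C>0$ depend only on quantities held fixed, never on $N$ or $m$, and $N$ is taken large. We put $f_\alpha=f_{\alpha,I}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.

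### Fourier Transforms and Quadrature

The *kernel* of a function $b(\xi)$ is its inverse Fourier transform, and $b(D)$ denotes convolution with that kernel. We write $b\in S^s$ if $|\partial^jb|\le C_j\langle\xi\rangle^{s-|j|}$ for every multi-index $j$. If $b\in S^s$, $\psi\in C_c^\infty(R^d\setminus\{0\})$ and $0<r\le1$, integration by parts gives

$$\big|\text{kernel of }b(\xi)\psi(r\xi)\text{ at }y\big|\le C_A\,r^{-s-d}\langle y/r\rangle^{-A}\qquad\text{for every }A.\tag{3}$$

Fix a smooth radial function $\chi$ equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We apply (3) to $b(\xi)(1-\chi(r\xi))$ by splitting $1-\chi(r\xi)$ into the dyadic pieces $\chi(r'\xi/2)-\chi(r'\xi)$, where $r'=r,r/2,r/4,\dots$.

**Lemma 1** For $\alpha\in[a,2]$ we have $\hat f_\alpha>0$ and, uniformly in $\alpha$,

$$\hat f_\alpha-c_\alpha\langle\xi\rangle^{-d-\alpha}\in S^{-d-2\alpha}.$$

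Here $c_\alpha$ is continuous, positive for $\alpha<2$, and zero at $\alpha=2$. Consequently $1/\hat f_\alpha\in S^{d+\alpha}$, uniformly on compact subsets of $[a,2)$.

*Proof:* The function $\exp(-t^{\alpha/2})$ is completely monotone. Hence $f_\alpha$ is a scale mixture of Gaussians and $\hat f_\alpha>0$.

Write $e^{-|x|^\alpha}=\chi(x)-\chi(x)|x|^\alpha+E(x)$. Near zero, $|\partial^jE|\le C_j|x|^{2\alpha-|j|}$, and at infinity $E$ and its derivatives decrease rapidly. The dyadic piece of $E$ at $|x|\approx2^{-i}$, $i\ge0$, has a transform whose $j$th derivative is at most $C2^{-i(2\alpha+d+|j|)}\langle2^{-i}\xi\rangle^{-A}$. Summation gives $\hat E\in S^{-d-2\alpha}$.

Away from zero, the transform of $-|x|^\alpha$ is

$$-2^{\alpha+d}\pi^{d/2}\,\frac{\Gamma((\alpha+d)/2)}{\Gamma(-\alpha/2)}\,|\xi|^{-d-\alpha}.$$

The coefficient is positive for $\alpha<2$ and zero at $\alpha=2$. The transform of $(1-\chi)|x|^\alpha$ and its derivatives decrease rapidly on $|\xi|\ge1$. Replacing $|\xi|$ by $\langle\xi\rangle$ causes an error of order $-d-\alpha-2\le-d-2\alpha$. A dilation completes the proof. ∎

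Call a density $p$ *regular of order* $M>d$ if it is smooth and

$$p\ge c\langle x\rangle^{-M},\qquad |\partial^jp|\le C_j\langle x\rangle^{-M}\quad\text{for all }j,\text{ including }j=0.$$

Student's density with $M-d$ degrees of freedom is an example.

**Lemma 2** Let $p$ be regular and $a\le b<2$. There is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and $\alpha\in[a,b]$, we have $p=f_{\alpha,\sigma^2I}*g$ for a density $g$ with $p/2\le g\le2p$.

*Proof:* All derivatives of $\langle\xi\rangle^{-2d-4}/\hat f_\alpha$ are integrable. Its kernel $h$ therefore satisfies $|h|\le C_A\langle y\rangle^{-A}$, and $\int h=1$. Put

$$g(x)=\int h(y)\,\big[(1-\sigma^2\Delta)^{d+2}p\big](x-\sigma y)\,dy.$$

Then $\hat g(\xi)\hat f_\alpha(\sigma\xi)=\hat p(\xi)$. For $\sigma\le1$ we have $|(1-\sigma^2\Delta)^{d+2}p-p|\le C\sigma^2p$ and $|p(x-\sigma y)-p(x)|\le C\sigma\langle y\rangle^{M+1}p(x)$. Thus $|g-p|\le C\sigma p$. ∎

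**Lemma 3** Let $V$ be a finitely supported positive measure, and let $\Phi$ be an $n$-dimensional space of functions containing the constants. There is a random positive measure $V'$ on the support of $V$, taking finitely many values, such that $EV'=V$. Each value has at most $n$ atoms and agrees with $V$ on $\Phi$.

*Proof:* The positive measures on the support of $V$ that agree with $V$ on $\Phi$ form a compact polytope. Its vertices have at most $n$ atoms, and $V$ is a convex combination of them. ∎

### Separation of Impulsivities

By Lemma 1, a component leaves a trace of size $r^{d+\alpha}$ at frequency $1/r$. Traces of different components can cancel, and unequal covariances give them more ways to do so. We therefore seek a scale at which the distribution of the means is still visibly rough, while the local proportions of the different covariances are nearly constant.

Let $\varphi_t$ be the Gaussian density with covariance $tI$, and let $\varphi=\varphi_1$.

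**Lemma 4** For each $\epsilon>0$ there are $\kappa,C>0$ with the following property. Let $G=G_1+\dots+G_n$ be a probability measure with at most $m$ atoms, $m\ge2$, split into nonzero positive parts. There is $r\in[m^{-1/d-2\epsilon},m^{-\epsilon}]$ for which the functions

$$u_l(x)=\int\varphi(x-\mu/r)\,dG_l(\mu),\qquad u=\sum_lu_l,\qquad \pi_l=u_l/u$$

satisfy $\|\nabla u\|_1\ge\kappa$ and

$$\omega(y):=\int u(x)\sum_l|\pi_l(x+y)-\pi_l(x)|\,dx\le\min\left\{2,\ C|y|e^{|y|^2/2}\sqrt{\frac{\log n}{\log m}}\right\}.\tag{4}$$

*Proof:* Put $h(v)=-\int v\log v$ and $I(v)=\int|\nabla v|^2/v$. The heat equation gives de Bruijn's identity $\frac{d}{dt}h(G*\varphi_t)=\frac12I(G*\varphi_t)$, and the same holds for each $G_l$. We also have

$$h(\varphi_t)\le h(G*\varphi_t)\le h(\varphi_t)+\log m,\qquad tI(G*\varphi_t)\le d.$$

Give the interval $m^{-2/d-4\epsilon}\le t\le m^{-2\epsilon}$ the measure $dt/t$, whose total mass is $T=(2/d+2\epsilon)\log m$. Then

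$$\int tI(G*\varphi_t)\,\frac{dt}t\ge dT-2\log m=2\kappa_0T,\qquad \kappa_0=\frac{\epsilon d^2}{2(1+\epsilon d)}.$$

Hence $tI(G*\varphi_t)\ge\kappa_0$ on a set of measure at least $\kappa_0T/d$.

The quantity $\sum_lh(G_l*\varphi_t)-h(G*\varphi_t)$ is a conditional entropy of the label $l$, so it lies in $[0,\log n]$. Twice its derivative is $\sum_lI(G_l*\varphi_t)-I(G*\varphi_t)$. After dilation by $r=\sqrt t$, this difference multiplied by $t$ becomes $\int u\sum_l|\nabla\pi_l|^2/\pi_l\ge0$. Therefore some $t$ in the set just found satisfies

$$I(u)\ge\kappa_0,\qquad \int u\Big(\sum_l|\nabla\pi_l|\Big)^2\le\int u\sum_l\frac{|\nabla\pi_l|^2}{\pi_l}\le\frac{2d\log n}{\kappa_0T}.\tag{5}$$

Since $-\nabla\log u$ is a conditional expectation of a standard Gaussian vector, $\int u|\nabla\log u|^4\le d(d+2)$. Hölder's inequality now gives $\|\nabla u\|_1\ge\kappa_0^{3/2}/\sqrt{d(d+2)}=:\kappa$.

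Finally,

$$\omega(y)\le|y|\int_0^1\!\int u(x-sy)\sum_l|\nabla\pi_l(x)|\,dx\,ds.$$

Cauchy–Schwarz applied to the Gaussian components of $u$ gives $\int u(x-y)^2/u(x)\,dx\le e^{|y|^2}$. A second application, together with (5), proves (4). ∎

**Theorem 1** For all $\epsilon,\eta>0$ there is $c>0$ such that

$$\|q-q'\|_1\ge c\,m^{-1-\alpha/d-\epsilon}$$

whenever $\alpha\ge a$, $\alpha+\eta\le\beta\le2$, $q\in\mathcal M_m(\alpha)$ and $q'\in\mathcal M(\beta)$.

*Proof:* The classes increase with $m$, so we may take $m$ large. Partition $\mathcal S$ into $n$ sets of diameter at most $\zeta$, with representatives $\Sigma^l$. Let $G_l$ be the sum of $w_j\delta_{\mu_j}$ over the components of $q$ whose covariance lies in the $l$th set. Omit zero parts and apply Lemma 4.

Take $\psi(\xi)=\chi(\xi/R)-\chi(R\xi)$, with $R$ so large that $\|\nabla\varphi-\psi(D)\nabla\varphi\|_1\le\kappa/2$. Then $\|\psi(D)\nabla u\|_1\ge\kappa/2$. Choose $\psi_1\in C_c^\infty(R^d\setminus\{0\})$ equal to one on the support of $\psi$, and put

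$$b_l(\xi)=c_\alpha(\xi^t\Sigma^l\xi)^{-(d+\alpha)/2},\qquad F=\sum_l(\psi_1b_l)(D)u_l.$$

For a probability vector $\pi$, let $B_\pi$ and $B_{\pi,l}$ be the kernels of

$$\frac{i\xi\,\psi}{\sum_j\pi_jb_j}\qquad\text{and}\qquad\frac{i\xi\,\psi\,b_l}{\sum_j\pi_jb_j}.$$

Since $\alpha\le2-\eta$, the denominator is bounded below on the support of $\psi$. Both kernels are thus at most $C\langle y\rangle^{-d-1}$ in size, with $C$ independent of $\pi$ and of the partition.

Now $\sum_l\pi_lB_{\pi,l}$ is the kernel of $i\xi\psi$, and $B_\pi*F=\sum_lB_{\pi,l}*u_l$. Using $\pi=\pi(x)$ at the point $x$, we obtain

$$\psi(D)\nabla u(x)=(B_{\pi(x)}*F)(x)+\sum_l\int B_{\pi(x),l}(y)\,[\pi_l(x)-\pi_l(x-y)]\,u(x-y)\,dy.$$

Consequently

$$\frac\kappa2\le C\|F\|_1+C\int\langle y\rangle^{-d-1}\omega(y)\,dy.$$

For fixed $\zeta$, (4) shows that the last integral tends to zero as $m\to\infty$, uniformly in $q$. Hence $\|F\|_1\ge c_1$ for large $m$, where $c_1>0$ does not depend on $\zeta$.

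Let $q_r(x)=r^dq(rx)$. On the support of $\psi_1$, Lemma 1 gives $r^{-d-\alpha}\hat f_\alpha(\Sigma^{1/2}\xi/r)=b_l(\xi)+O(r^\alpha+\zeta)$ for $\Sigma$ in the $l$th set, and the same holds for all derivatives. Using Lemma 1 for $\beta$ as well, we get

$$\|r^{-d-\alpha}\psi_1(D)(\varphi*q_r)-F\|_1\le C(r^\alpha+\zeta),\qquad \|\psi_1(D)(\varphi*q'_r)\|_1\le Cr^{d+\beta}.$$

It follows that

$$C\|q-q'\|_1\ge r^{d+\alpha}\big(c_1-C(\zeta+r^a+r^\eta)\big).$$

Choose $\zeta$ small and then $m$ large. Since $m^{-1/d-2\epsilon}\le r\le m^{-\epsilon}$, the theorem follows on renaming $\epsilon$. ∎

### Maximum Likelihood Estimation

**Lemma 5** Let $p$ be any density, and let $\mathcal X$ be a union of at most $N^2$ unit cubes. Outside an event of probability at most $1/N+N\int_{\mathcal X^c}p$,

$$\Lambda(q)\le CK\log N-\frac N4\|q-p\|_1^2\qquad\text{for all }K\le N,\ q\in\mathcal F_K.\tag{6}$$

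The constant depends only on $d$, $a$ and $\mathcal S$.

*Proof:* The function $f_{\alpha,\Sigma}(x-\mu)$ is at most $C\exp(-c|x-\mu|^a)$. It is Hölder continuous in $(\alpha,\Sigma,\mu)$, uniformly in $x$. Discard the components farther than $N$ from $\mathcal X$, round the remaining parameters to a mesh $N^{-C}$, and add $N^{-4}/2$. This produces at most $N^{CK}$ nonnegative functions $v$ such that every $q\in\mathcal F_K$ satisfies $q\le v\le q+N^{-4}$ on $\mathcal X$ for one of them. For such a pair,

$$A(v):=\int_{\mathcal X}\sqrt{vp}\le\int\sqrt{qp}+\frac1N\le1-\frac18\|q-p\|_1^2+\frac1N.$$

By Markov's inequality, $\prod_k(1_{\mathcal X}\sqrt{v/p})(x^k)$ exceeds $N^{CK+2}A(v)^N$ with probability at most $N^{-CK-2}$. Sum over $v$ and $K$, and take logarithms on the event that all the data lie in $\mathcal X$. ∎

**Theorem 2** Fix $\epsilon>0$. Suppose that $\alpha_0\in[a,2]$, $p\in\mathcal M_m(\alpha_0)$ and

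$$N\ge m^{3+2\alpha_0/d+\epsilon}.$$

Let $(\alpha_N,q_N)$ be obtained by maximizing either

(i) $L_N(q)$ over $\alpha\in[a,2]$ and $q\in\mathcal M_m(\alpha)$, or

(ii) $L_N(q)-K\log^2N$ over $K\le N$, $\alpha\in[a,2]$ and $q\in\mathcal M_K(\alpha)$.

Then $\alpha_N-\alpha_0\to0$ in probability as $N\to\infty$, uniformly in $\alpha_0$, $m$ and $p$.

*Proof:* Apply Lemma 5 to the unit lattice cubes within distance $(\log N)^{2/a}$ of the true means. The exceptional probability tends to zero uniformly.

In case (i) put $K=m$, and in case (ii) let $K$ be the selected size. Since $p$ is a competitor, $\Lambda(q_N)\ge(K-m)\log^2N$. By (6),

$$K\le2m,\qquad \|q_N-p\|_1^2\le\frac{4m\log^2N}{N}.$$

Suppose that $|\alpha_N-\alpha_0|\ge\eta$ for a fixed $\eta>0$. Both mixtures have at most $2m$ components, and the smaller impulsivity is at most $\alpha_0$. Theorem 1 gives $\|q_N-p\|_1^2\ge c\,m^{-2-2\alpha_0/d-\epsilon/2}$. Hence $N\le Cm^{3+2\alpha_0/d+\epsilon/2}\log^2N$, which contradicts the hypothesis for large $N$. ∎

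### A Lower Bound for All Estimates

Theorem 2 finds $\alpha$ by estimating the whole density. A single number might be expected to need much less data. We show that the exponent cannot be lowered.

The idea is to perturb a smooth density independently in many small cells. In each cell we construct two random perturbations, one realizable with few components of impulsivity $\alpha$ and the other with few components of impulsivity $\beta$. Their moments will agree to high order.

Fix $\alpha\in[a,2)$ and $\theta>\theta_c(\alpha)$. Choose $s$ and $\delta$ with

$$\theta_c(\alpha)<s<\min\{\theta,\tfrac12\},\qquad 0<3\delta\le\min\Big\{s,\ \theta-s,\ \frac{s}{\theta_c(\alpha)}-1\Big\},$$

and put

$$\epsilon=\frac{\delta}{4(d+2)},\qquad J=\lceil5/\epsilon\rceil,\qquad M=d+J,\qquad \eta_0=\min\Big\{\frac\epsilon{10},\frac{2-\alpha}2\Big\},\qquad r=N^{-s/d}.$$

Then

$$Nr^{2\alpha+3d}\le N^{-3\delta}.\tag{7}$$

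Fix $\beta=\alpha+\eta$ with $0<\eta\le\eta_0$. The letter $\tau$ stands for either $\alpha$ or $\beta$. By Lemma 2 and a dilation, there is a regular density $p$ of order $M$ with

$$p=f_\tau*g_\tau,\qquad p/2\le g_\tau\le2p\qquad(\tau=\alpha,\beta).$$

Define a function $H$ and signed measures $\nu_\tau$, $\tilde\nu_\tau$ as the kernels, respectively, of

$$(1-\chi(r\xi))\hat f_\beta,\qquad(1-\chi(r\xi))\frac{\hat f_\beta}{\hat f_\tau},\qquad(1-\chi(r\xi))\,\chi(\xi/N^5)\frac{\hat f_\tau}{\hat f_\beta}.$$

Thus $H=f_\tau*\nu_\tau$ and $\int H=0$. For a signed measure $\nu$, write $[\nu]=\int\langle y/r\rangle^{2M}d|\nu|(y)$.

**Lemma 6** The following hold.

(a) $|H(y)|\le Cr^\beta\langle y/r\rangle^{-2M}$, $[\nu_\tau]\le C$ and $[\tilde\nu_\tau]\le N^\epsilon$.

(b) $\nu_\tau\ge-Cr^{-d}\langle y/r\rangle^{-2M}\,dy$.

(c) Let $Z$ be a sum of signed measures on disjoint cubes of side $rN^{-\epsilon}$, each annihilating the polynomials of degree less than $J$. Then

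$$\|f_\tau*Z-H*\tilde\nu_\tau*Z\|_1\le CN^{-5}|Z|(R^d).$$

*Proof:* The measure $\nu_\beta$ is $\delta_0$ minus the kernel of $\chi(r\xi)$, so its bounds are immediate. The bounds in (a) for $H$ and $\nu_\alpha$ follow by summing (3), since $\hat f_\beta\in S^{-d-\beta}$ and $\hat f_\beta/\hat f_\alpha\in S^{-\eta}$. The measure $\tilde\nu_\tau$ has $O(\log N)$ dyadic pieces. Each contributes at most $CN^{5\eta}\le CN^{\epsilon/2}$ to $[\tilde\nu_\tau]$.

For $\nu_\alpha$, summing (3) also proves (b) on $|y|\ge r$. To treat $|y|<r$, let $\nu\in L^1$ be the kernel of $\hat f_\beta/\hat f_\alpha$. By Lemma 1,

$$\hat f_\beta/\hat f_\alpha=(c_\beta/c_\alpha)\langle\xi\rangle^{-\eta}+b,\qquad b\in S^{-\eta-a'},\quad a'=\min\{a,\tfrac12\}.$$

Near zero, the Bessel kernel of $\langle\xi\rangle^{-\eta}$ is at least $c|y|^{\eta-d}$; see E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton (1970), Chapter V, §3. The kernel of $b$ is $O(|y|^{\eta+a'-d})$ there, by (3). Hence $\nu>0$ on a fixed neighborhood of zero. Since $\nu_\alpha=\nu-\chi(rD)\nu$ and $|\chi(rD)\nu|\le Cr^{-d}$, (b) follows.

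The transform of $f_\tau-H*\tilde\nu_\tau$ is

$$\hat f_\tau\cdot\big[1-(1-\chi(r\xi))^2\big]+\hat f_\tau\cdot\big[1-\chi(\xi/N^5)\big].$$

The kernel of the first bracket is a fixed Schwartz function dilated to scale $r$. By Taylor's formula, its convolution with $Z$ has $L^1$ norm at most $CN^{-\epsilon J}|Z|(R^d)$. By (3), the kernel of the second term has $L^1$ norm at most $CN^{-5}$. This proves (c). ∎

For $z\in r\mathbb Z^d$ define

$$W_z(x)=\langle x\rangle^{-M}\Big\langle\frac{x-z}r\Big\rangle^{-M},\qquad g_{\tau,z}=g_\tau\frac{W_z}{\sum_{z'}W_{z'}},\qquad \|S\|=r^{-d}\int\frac{d|S|}{W_z},$$

where $S$ is a signed measure. Then $\sum_zW_z\asymp p$, $g_{\tau,z}\asymp W_z$ and $\sum_zg_{\tau,z}=g_\tau$. The inequality $W_z(y)\le C\langle(x-y)/r\rangle^{2M}W_z(x)$ and Lemma 6 give, uniformly in $z$,

$$\|\nu*S\|\le C[\nu]\,\|S\|,\qquad |H*S|\le Cr^{d+\beta}\|S\|W_z,\qquad \nu_\tau*S\ge-C\|S\|W_z\ \text{ if }S\ge0.\tag{8}$$

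Fix $z$ for the next two lemmas. Let $\mathcal C_\tau$ be the set of functions $v=H*S$ such that $\|S\|\le N^{\delta/4}$ and

$$\|f_\tau*g_{\tau,z}+v-f_\tau*V\|_1\le N^{-4}\tag{9}$$

for some positive measure $V$ with at most $N^{2\delta}$ atoms.

By (8), there is a constant $c_0\in(0,1]$ such that $g_{\tau,z}+\nu_\tau*S\ge0$, for both values of $\tau$, whenever $S$ belongs to

$$\mathcal B=\{S\ge0:\|S\|\le c_0\}.$$

**Lemma 7** Let $S\in\mathcal B$, $\tau\in\{\alpha,\beta\}$ and $n=\lceil N^\delta\rceil$. There are independent, identically distributed signed measures $Y_1,\dots,Y_n$, taking finitely many values, with $EY_i=0$ and $\|Y_i\|\le N^{\delta/4}$. Their average $\bar Y$ always satisfies $H*(S+\bar Y)\in\mathcal C_\tau$.

*Proof:* The positive measure $g_{\tau,z}+\nu_\tau*S$ has bounded mass. Its mass outside the ball of radius $rN^\epsilon$ about $z$ is at most $CN^{-\epsilon(M-d)}\le CN^{-5}$. Restrict it to this ball and round it to a sufficiently fine grid. The result is a finitely supported $V_0\ge0$ with

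$$\|V_0\|\le CN^{\epsilon d},\qquad\|f_\tau*g_{\tau,z}+H*S-f_\tau*V_0\|_1\le CN^{-5}.$$

Cover the ball by $CN^{2\epsilon d}$ disjoint cubes of side $rN^{-\epsilon}$. On each cube apply Lemma 3 to $V_0$, with the polynomials of degree less than $J$. Let $V_1,\dots,V_n$ be independent copies of the resulting measure, and put $Y_i=\tilde\nu_\tau*(V_i-V_0)$.

Then $EY_i=0$ and $\|Y_i\|\le CN^{(d+1)\epsilon}\le\frac12N^{\delta/4}$, so $\|S+\bar Y\|\le N^{\delta/4}$. The average of the $V_i$ has at most $CnN^{2\epsilon d}\le N^{2\delta}$ atoms. By Lemma 6(c), it satisfies (9) for $v=H*(S+\bar Y)$. ∎

**Lemma 8** Let $\ell=\lceil2/\delta\rceil$ and let $N$ be large. For every $\zeta>0$ there are finitely supported probability distributions on $\mathcal C_\alpha$ and $\mathcal C_\beta$ such that

$$\|E_\alpha v^{\otimes j}-E_\beta v^{\otimes j}\|\le\zeta\qquad(1\le j\le\ell)$$

in the Hilbert tensor powers of $L^2(dx/p)$.

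*Proof:* By (8), $S\mapsto H*S$ is a bounded map into $L^2(dx/p)$. If the lemma fails, the convex hulls of the images of $\mathcal C_\alpha$ and $\mathcal C_\beta$ under $v\mapsto(v,\dots,v^{\otimes\ell})$ are a positive distance apart. A separating hyperplane then gives a continuous polynomial $P$, of degree at most $\ell$, with $P>0$ on $\mathcal C_\alpha$ and $P<0$ on $\mathcal C_\beta$. Put

$$Q(S)=P(H*S),\qquad Q^*=\sup_{\mathcal B}|Q|<\infty.$$

If $\|S\|\le1$, the polynomial $(t_1,t_2)\mapsto Q(t_1S^++t_2S^-)$ is bounded by $Q^*$ on $[0,c_0]^2$. It is therefore bounded by $CQ^*$ on $[-2,2]^2$. Thus $|Q|\le CQ^*$ on the ball of radius two. By polarization, for $S\in\mathcal B$,

$$Q(S+Y)=Q(S)+\sum_{j=1}^\ell A_j(Y,\dots,Y),$$

with multilinear forms $A_j$ of norm at most $CQ^*$. Here $C$ depends only on $\ell$ and $c_0$.

Substitute the $\bar Y$ of Lemma 7. A term $A_j(Y_{i_1},\dots,Y_{i_j})$ has mean zero if some index occurs exactly once, and at most $Cn^{j/2}$ terms remain. Hence

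$$|EQ(S+\bar Y)-Q(S)|\le CQ^*\sum_{j=2}^\ell\big(N^{\delta/4}n^{-1/2}\big)^j\le Q^*/2.$$

Taking $\tau=\alpha$ gives $Q(S)>-Q^*/2$, and taking $\tau=\beta$ gives $Q(S)<Q^*/2$. So $|Q|<Q^*/2$ throughout $\mathcal B$, contrary to the definition of $Q^*$. ∎

**Theorem 3** Let $\alpha\in[a,2)$, $\theta>\theta_c(\alpha)$, $m\ge N^\theta$ and $\Sigma_0\in\mathcal S$. There is $\eta_0>0$ such that the following holds for every $\beta\in(\alpha,\alpha+\eta_0]$. There are priors on $\mathcal M_m(\alpha)$ and $\mathcal M_m(\beta)$, using only the covariance $\Sigma_0$, under which the total variation distance between the two laws of $(x^1,\dots,x^N)$ tends to zero.

In particular, every estimate of the impulsivity errs by at least $(\beta-\alpha)/2$, with probability at least $\frac12-o(1)$, on some member of these two classes.

*Proof:* A linear change of variables makes $\Sigma_0=I$. There are at most $CN^{s+\epsilon d}\le N$ lattice points $z$ with $|z|\le N^\epsilon$. For each of them, draw $v_z$ independently from the distribution on its set $\mathcal C_\tau$ given by Lemma 8. Put $p_v=p+\sum_zv_z$. By (7) and (8),

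$$\int v_z=0,\qquad\sum_z|v_z|\le CN^{\delta/4-s}p\le\frac p2,\qquad\int\frac{v_z^2}p\le CN^{\delta/2}r^{2\beta+3d}\le\frac12N^{-1-2\delta}.$$

In particular, $p_v$ is a density.

Change $\tau$ from $\alpha$ to $\beta$ in one cell at a time. Conditionally on the other cells, the density is $p'+v_z$, where $p'\ge p/2$ is a fixed density. Expand the likelihood ratio $\prod_k(1+v_z(x^k)/p'(x^k))$ over subsets of the indices $k$. Terms belonging to different subsets are orthogonal under $p'^{\otimes N}$, since $\int v_z=0$. The squared $L^1$ distance between the two conditional laws of the sample is therefore at most

$$\sum_{j=1}^N\binom Nj\big\|E_\alpha v_z^{\otimes j}-E_\beta v_z^{\otimes j}\big\|^2_{L^2(dx/p')^{\otimes j}}\le\ell(2N)^\ell\zeta^2+4\sum_{j>\ell}\frac{N^{-2\delta j}}{j!}\le CN^{-4},$$

provided $\zeta$ is small enough. Summing over the cells, the two laws of a sample from $p_v$ differ by $O(1/N)$.

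It remains to replace $p_v$ by a finite mixture. The unused cells have total mass

$$\sum_{|z|>N^\epsilon}\int g_{\tau,z}\le C\sum_{|z|>N^\epsilon}r^d\langle z\rangle^{-M}\le CN^{-5}.$$

By (9), $p_v$ is within $CN^{-3}$ in $L^1$ of $f_\tau*V$, where $V\ge0$ has at most $CN^{s+\epsilon d+2\delta}\le m$ atoms. Normalizing $V$ gives a member of $\mathcal M_m(\tau)$ within $CN^{-3}$ of $p_v$. This replacement changes the law of the sample by $O(N^{-2})$. ∎

### Maximum Likelihood with Many Components

We now determine what maximum likelihood returns when it is given too many components. The next two lemmas, with Lemma 5, show that impulsivity $\alpha$ can gain about $N^{\theta_c(\alpha)}$ in log-likelihood by fitting noise, and that about this many components suffice.

**Lemma 9** Let $p$ be regular of order $M>4d+4$. Fix $\alpha_1\in[a,2)$, $s\in[\theta_c(2),\frac12]$ and $\epsilon>0$. With probability tending to one, the following holds for every mixture $q=q_0+q_1$ in which $q_0$ has $K_0\ge0$ components and the components of $q_1$, possibly infinitely many, have impulsivities in $[\alpha_1,2]$.

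There is $q'\in\mathcal F_K$, with $K\le K_0+N^{s+\epsilon}$, such that

$$L_N(q')\ge L_N(q)-C\big(N^{1-2s(1+\alpha_1/d)}+N^{\theta_c(2)}\big).$$

If $q$ has a common impulsivity, then $q'$ has the same one.

*Proof:* Let $R=N^{1/(3d+4)}$, so that $R^d=N^{\theta_c(2)}$. Since $NR^{d-M}\to0$, all the data lie in the ball of radius $R$ with probability tending to one. Let $U$ range over the unit lattice cubes meeting the ball of radius $2R$, and let $\langle U\rangle$ be the value of $\langle x\rangle$ at the centre of $U$.

Choose $0<\delta<\min\{a/2,\ \epsilon/(d^2+d+2)\}$, and put

$$\alpha'=\alpha_1-\delta,\qquad r_U=1\big/\big\lceil N^{\delta+s/d}/\langle U\rangle\big\rceil.$$

Then $r_U\le CN^{-\delta}$ and $\sum_Ur_U^{-d}\le CN^{s+d\delta}\log N$. By Chernoff's inequality we may assume that, for each $U$, every cube of the grid $r_U\mathbb Z^d$ within distance two of $U$ contains at most

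$$n_U=C\big(N\langle U\rangle^{-M}r_U^d+\log N\big)$$

data points.

By Carathéodory's theorem, we may take the mixing measure of $q_1$ to be finitely supported without changing its mass or the values $q_1(x^k)$. Delete its atoms whose means lie outside all the cubes $U$, and call what remains of $q$ by the name $\tilde q$. At the data points, $q\le\tilde q+N^{-3}$.

Let $G_U$ be the mass of the components of $q_1$ with means in $U$. Split this mass into pieces of mass at most $G_Ur_U^d$, dividing atoms if necessary. Arrange that, within each piece, $\mu$ lies in one cube of side $r_U$ and $\lambda=(\alpha,\Sigma)$ lies in a set of diameter $N^{-\delta}$. At most $Cr_U^{-d}N^{\delta(d^2+1)}$ pieces are needed.

Fix an integer $J\ge\max\{d+3,10/\delta\}$. Apply Lemma 3 independently to every piece, with the polynomials of degree less than $J$ in each of $\mu$ and $\lambda$. The total number of resulting atoms is $o(N^{s+\epsilon})$.

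By (1), each $\lambda$-derivative $h$ of $f_\lambda$, including $f_\lambda$ itself, is bounded and satisfies

$$|h(y)-h(0)|\le C|y|^{\alpha'},\qquad|\partial^jh(y)|\le C|y|^{\alpha'-|j|}\quad(|j|\ge1).$$

These bounds are uniform for $\alpha\in[\alpha_1,2]$ and $\Sigma$ in the convex hull of $\mathcal S$. Consider the $i$th piece, with mass $w_i$ and a small cube in $U$ centred at $z_i$. Expand first in $\lambda$ and then in $\mu$. When $x$ is within $Cr_U$ of $z_i$, use the first bound in place of the expansion in $\mu$. The change $\Delta_i$ in the density then satisfies

$$|\Delta_i(x)|\le Cw_i\Big(r_U^{\alpha'}\Big\langle\frac{x-z_i}{r_U}\Big\rangle^{-d-1}1_{\{|x-z_i|\le1\}}+N^{-10}\Big).$$

If $|x-z_i|\le1$, then $\tilde q(x)\ge cG_U$. Hence $Y=\sum_i\Delta_i/(\tilde q+N^{-3})$ satisfies $|Y|\le\frac12$.

The $\Delta_i$ are independent with mean zero, and the pieces in $U$ satisfy $\sum_i(w_i/G_U)^2\le r_U^d$. Using $\log(1+Y)\ge Y-Y^2$ and averaging over the quadrature, we obtain

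$$-E\sum_k\log(1+Y(x^k))\le1+C\sum_Ur_U^{d+2\alpha'}n_U\le CN^{1-2(\delta+s/d)(d+\alpha')}\sum_U\langle U\rangle^{2d+4-M}+CR^d.$$

The last sum is bounded, and $(\delta+s/d)(d+\alpha')\ge s(1+\alpha_1/d)$. So for some outcome $\tilde q'$, the function $\tilde q'+N^{-3}$ satisfies the required likelihood inequality.

Finally, multiply $\tilde q'$ by $1-1/N$. Spread the missing mass equally over components centred in the cubes $U$, using an impulsivity that occurs in $q$. The resulting density $q'$ is at least $(1-1/N)(\tilde q'+N^{-3})$ at the data points. This costs $O(1)$ in log-likelihood and $O(R^d)$ further components. ∎

**Lemma 10** Let $p$ be regular, and suppose that $p=f_{\alpha,\Sigma}*g$ with $\alpha\in[a,2)$, $\Sigma\in\mathcal S$ and $g\ge p/2$. With probability tending to one, some $q\in\mathcal M(\alpha)$ has $\Lambda(q)\ge N^{\theta_c(\alpha)}/\log N$.

*Proof:* Put $r=N^{-1/(2\alpha+3d)}$, so that $r^{-d}=N^{\theta_c(\alpha)}$. Take a real function $\psi\ne0$ with $\hat\psi\in C_c^\infty(R^d\setminus\{0\})$. For $z\in r\mathbb Z^d\cap[0,1]^d$, let $\psi_z(x)=\psi((x-z)/r)$ and $u_z=f_{\alpha,\Sigma}*\psi_z$. Both have integral zero. Lemma 1, (3) and Plancherel's formula give

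$$\sum_z|\psi_z|\le Cg,\qquad\sum_z|u_z|\le Cr^{d+\alpha}p,\qquad\int u_z^2\ge cr^{2\alpha+3d}=c/N.$$

The sum $T_z=\sum_k(u_z/p)(x^k)$ has mean zero and variance at least $c$. Its terms are bounded by $Cr^{d+\alpha}$. With $\delta=(\log N)^{-1/4}$, the Berry–Esseen theorem gives $P(|T_z|<\delta)\le C\delta$. By Markov's inequality, with probability tending to one at least half of the $z$ have $|T_z|\ge\delta$.

For small $t>0$, the function $q=p+t\sum_z\operatorname{sign}(T_z)u_z$ belongs to $\mathcal M(\alpha)$, and

$$\Lambda(q)\ge t\sum_z|T_z|-Ct^2Nr^{2d+2\alpha}\ge\big(t\delta/2-Ct^2\big)r^{-d}.$$

Take $t=\delta/(4C)$. ∎

**Theorem 4** Let $p$ be regular of order $M>4d+4$. Let $m=\lfloor N^\theta\rfloor$ with $\frac d{3d+4}<\theta\le1$, and put

$$\alpha_\theta=\max\left\{a,\ \frac d2\Big(\frac1\theta-3\Big)\right\}.$$

There is $\sigma_0=\sigma_0(p,a,\theta)>0$ such that the following hold whenever $\mathcal S$ contains $\sigma^2I$ for some $\sigma\le\sigma_0$.

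(i) The maximum likelihood impulsivity $\alpha_N$ over $\bigcup_{\alpha\in[a,2]}\mathcal M_m(\alpha)$ converges in probability to $\alpha_\theta$.

(ii) For each $\eta>0$, with probability tending to one, every maximizer of the likelihood over $\mathcal F_m$ has at least $N^{\theta_c(\alpha_\theta)-\eta}$ components of impulsivity less than $\alpha_\theta+\eta$.

*Proof:* We have $\alpha_\theta<2$ and $\theta_c(\alpha_\theta)\le\theta$. Take $\sigma_0$ from Lemma 2 with $b=(\alpha_\theta+2)/2$. Given $\eta>0$, choose

$$\alpha_\theta<\alpha_1<\alpha_2<\min\{b,\alpha_\theta+\eta\},\qquad\theta_c(\alpha_1)>\theta_c(\alpha_\theta)-\eta.$$

Lemma 5 applies with $\mathcal X$ equal to the union of the cubes $U$ of Lemma 9. Each assertion below holds with probability tending to one.

Lemma 10 supplies a member of $\mathcal M(\alpha_1)$. Apply Lemma 9 to it with $\theta_c(\alpha_1)<s<s+\epsilon<\min\{\theta,\frac12\}$. By (2), the loss is a smaller power of $N$ than $N^{\theta_c(\alpha_1)}$. Hence a maximizer $q_N$, in either (i) or (ii), satisfies

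$$\Lambda(q_N)\ge\frac{N^{\theta_c(\alpha_1)}}{2\log N}.\tag{10}$$

Let $K_0$ count the components of $q_N$ with positive weight and impulsivity below $\alpha_2$. We claim that $K_0\ge cN^{\theta_c(\alpha_1)}/\log^2N$. We may assume $K_0\le N/2$. Apply Lemma 9 with $\alpha_2$ in place of $\alpha_1$, with $s=\theta_c(\alpha_2)$, and with $\epsilon<\theta_c(\alpha_1)-\theta_c(\alpha_2)$. Together with (2) and (6), it gives

$$\Lambda(q_N)\le C\big(K_0+N^{\theta_c(\alpha_2)+\epsilon}\big)\log N.$$

Comparison with (10) proves the claim. This establishes (ii), and in (i) it shows that $\alpha_N<\alpha_\theta+\eta$.

It remains to exclude $\alpha_N\le\alpha_\theta-\eta$. This can occur only if $\alpha_\theta>a$, in which case $\theta=\theta_c(\alpha_\theta)$. By Lemma 2, $p\in\mathcal M(\alpha_\theta)$. Theorem 1 with $\epsilon=\eta/(2d)$, followed by (2), would give

$$N\|q_N-p\|_1^2\ge cNm^{-2(1+\alpha_\theta/d)+\eta/d}\ge cN^{\theta+\theta\eta/d}.$$

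This exceeds every fixed multiple of $m\log N$. By (6) we would have $\Lambda(q_N)<0$, contradicting (10). ∎

*Remark:* The same limit can occur when the data come from a Gaussian mixture with at most $m$ components. Take $p=f_{2,\Sigma_0}*g$, where $g$ is regular of order $M>4d+4$. Then $p$ is regular of the same order. Let $\mathcal S$ contain both $\Sigma_0$ and $\sigma_0^2I$.

Truncate $g$ at radius $N^{1/(3d+4)}$ and normalize it. On cubes of side $N^{-\delta}$, use Carathéodory's theorem to match its moments up to degree $\lceil2/\delta\rceil$. This gives a Gaussian mixture with $O(N^{\theta_c(2)+d\delta})$ components, at $L^1$ distance $o(1/N)$ from $p$. For small $\delta$ it belongs to $\mathcal M_m(2)$, and the law of its sample differs from that under $p$ by $o(1)$. The true impulsivity is then $2$, yet $\alpha_N\to\alpha_\theta<2$. For maximum likelihood, the exponent in Theorem 2(i) therefore cannot in general be lowered at $\alpha_0=2$ either.

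### Applications to Speech Recognition

For the thirty-nine dimensional cepstral vectors of Basu, Micchelli and Olsen, supra, the exponent $3+2\alpha/d$ lies between $3$ and $3.11$. Asymptotically, the number of components per sound must therefore stay somewhat below the cube root of the number of frames if the impulsivity is to be recoverable in the worst case.

Theorem 4 and the Remark show that a small fitted impulsivity is not, by itself, evidence that the true components are non-Gaussian. Part (ii) covers the model with one impulsivity per component, which those authors used. Our constants depend on $d$, so we draw no conclusion about their particular data set.

### Conclusion

In fixed dimension, with impulsivities in $[a,2]$ and covariances in a fixed compact set, the balance between impulsivity, mixture size and sample size is $N=m^{3+2\alpha/d+o(1)}$. For $\alpha<2$ it separates the range where maximum likelihood is uniformly consistent from the range where no estimate is.

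Under the hypotheses of Theorem 4, the same relation fixes the fitted impulsivity of an oversized mixture. That value decreases with $m$, as Basu, Micchelli and Olsen anticipated, and it reaches the smallest permitted value before $m$ reaches $N^{1/3}$. The penalized rule of Theorem 2(ii) takes the number of components into account and attains the optimal exponent.

We have not determined the factor $m^{o(1)}$. Nor have we treated impulsivities above two, covariance floors that shrink with $N$, or the local maxima reached by EM iterations.
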